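# Dynamic Resource Provisioning in Cloud Computing: The Limits of the Greedy Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Li and Wu build a randomized auction for virtual machines on a greedy α-approximation algorithm, with α ≈ 2.72 in typical markets, and suspect that their analysis can be tightened. We determine how far the analysis, and the greedy approach itself, can be improved in large markets. Let t be the number of resources, Λ the ratio of capacity to largest demand, and ε the largest demand ratio between two bids of one user. As t and Λ grow with ln t = O(Λ) and ε fixed, the worst-case ratio of their algorithm is asymptotically $1/(1-e^{-1/(\alpha-1)})$, so 2.72 becomes 2.27. Our main result covers every deterministic greedy algorithm, meaning any rule that orders users adaptively and decides irrevocably. In the same limit, with one bid per user, the best possible ratio is exactly $\alpha/(\alpha-\rho)$, where $\rho\ge1$ solves $\rho e^{1/\rho}=\alpha$. For ln t = o(Λ) this is $e/(e-1)$, where the earlier lower bound was 4/3 for iterative bundle-minimizing rules. Finally, when Λ grows with ln t = o(Λ) and the number of bidders is not announced, the best greedy ratio is $(1+o(1))\ln\epsilon/\ln\ln\epsilon$ for large ε.**

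## I. INTRODUCTION

A cloud provider that assembles virtual machines (VMs) on demand faces a packing problem. Users bid for bundles of VMs, each bundle consumes several resources, and the provider seeks a feasible set of winning bids with maximum social welfare. Greedy rules are a common way to clear such a market. They keep a price for each resource, serve the most attractive user, and raise the prices.

Zhang, Li and Wu [1] design such a rule, which we call PD, and turn it into an auction that is truthful in expectation. For both they prove the approximation ratio

$$\alpha=1+\epsilon\frac{\Lambda}{\Lambda-1}\left(e\,t^{1/(\Lambda-1)}-1\right).\tag{1}$$

Here $t$ counts the resources, $\Lambda$ is the ratio of capacity to largest demand, and $\epsilon$ measures the diversity of one user's bids. The auction scales allocations and payments down by $\alpha$, so slack in (1) costs welfare on every input. Their simulations lead them to suspect that (1) is loose, and to experiment with the factor 2 in its place.

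This raises three questions. What is the true ratio of PD? How much better can another greedy rule be? Is the linear dependence on $\epsilon$ necessary? We answer them for large markets, where $\Lambda\to\infty$ and $(\ln t)/\Lambda\to s<\infty$. Throughout, *greedy* means a deterministic adaptive priority algorithm (Sec. III). Let

$$\psi(x)=\frac{1}{1-e^{-1/x}},\qquad\text{so that}\qquad x+\tfrac12<\psi(x)<x+1\quad(x>0).$$

First, the ratio of PD is always at most $\psi(\alpha-1)$, and this is tight as $t\to\infty$ for each fixed $\epsilon$. The suspicion in [1] is therefore correct, but with many resources the gain is less than $1/2$.

Second, with one bid per user and $t\to\infty$, the best greedy ratio tends to $\psi(\rho)$, where $\rho\ge1$ is defined by

$$\ln\rho-1+1/\rho=s.\tag{2}$$

In this limit $\alpha=e^{1+s}=\rho e^{1/\rho}$, so $\psi(\rho)=\alpha/(\alpha-\rho)$. The lower bound is our main result. It uses only unit bidding prices, 0/1 demands and equal capacities, and it assumes nothing about running time or truthfulness. Tab. I compares the three ratios.

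**TABLE I: LIMITING RATIOS WITH ONE BID PER USER, AS $t,\Lambda\to\infty$**

| $s$ | Bound (1) | True ratio of PD | Best greedy ratio |
|---|---|---|---|
| 0 | 2.72 | 2.27 | 1.58 |
| 0.1 | 3.00 | 2.55 | 2.17 |
| 1 | 7.39 | 6.90 | 6.82 |

Third, for $s=0$ the dependence on $\epsilon$ drops to $(1+o(1))\ln\epsilon/\ln\ln\epsilon$ if lower bids are gradually admitted as capacity is consumed. No greedy algorithm that is unaware of the number of bidders does better, even with one resource.

The difficulty in the main lower bound is that the algorithm chooses the order of the users. It can ask for any kind of user at the outset, so an adversary cannot hold the attractive ones back. We arrange the resources in a tree whose branches all look alike. After each batch of users, the adversary moves the remaining demand into a branch that the algorithm has loaded heavily. An offline solution frees this branch by dropping a tiny fraction of the batch, which the algorithm can no longer do. Within the branch, random partitions make the accepted bundles overlap, although the bundles used offline fit together almost perfectly.

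Sec. II reviews earlier work and Sec. III defines the model. Sec. IV analyzes PD, Sec. V gives the improved algorithm, and Sec. VI proves the lower bounds. Sec. VII concludes.

## II. PREVIOUS LITERATURE

PD descends from the primal-dual algorithm of Briest, Krysta and Vöcking [2], whose ratio approaches $e$ for large capacities. The closest work to ours is that of Azar, Gamzu and Gutner [3]. For single-minded multi-unit auctions with $\Lambda\gg\ln t$, they improve the ratio to $e/(e-1)$ and prove a lower bound of $4/3$ for "reasonable iterative bundle minimizing" algorithms. Their matching lower bound of $e/(e-1)$ is for unsplittable flow, where a request can choose among many paths. We obtain $e/(e-1)$ for the auction problem against all greedy algorithms, and the exact constant for every $s$. Our Lemma 1 adapts their upper-bound argument.

Priority algorithms, and the method of fooling them with a shrinking set of possible inputs, are due to Borodin, Nielsen and Rackoff [4]. Borodin and Lucier [5] bound the power of *truthful* priority algorithms for auctions with one copy of each item. Our bounds concern abundant supply and ignore incentives.

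Our constructions borrow three ideas. The harmonic sum in Theorem 4 comes from the triangular instance for online matching [6], a version of which is used in [3]. Lemma 2 is a relative of the partition systems of Feige [7] and of the qualitatively independent partitions used in [8]. Theorem 5 hides a geometric scale, as is common in online lower bounds. Bounds of the same $\log/\log\log$ shape, in the number of items, are known for online auctions (see [9]).

Methods that are not greedy can do better. Randomized rounding of the LP achieves ratio $1+o(1)$ when $s=0$ [10], and leads to auctions that are truthful in expectation [11]. Our lower bounds measure the cost of being greedy, and are not hardness results for the problem itself.

## III. SYSTEM MODEL AND PRELIMINARIES

Resource $k\in[t]=\{1,\dots,t\}$ has capacity $c_k$, and $R_k$ is the largest amount of it in any bundle. Let $\Lambda=\min_k c_k/R_k>1$, ignoring resources that nobody requests. We rescale every capacity to $\Lambda$. A bundle $S$ then has a nonzero demand vector $a(S)\in[0,1]^t$. Any finite family of demand vectors can be realized by offering one VM type for each.

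User $i$ submits a set $B_i$ of bundles with bidding prices $b_i(S)>0$, the highest being $b_i^{\max}$. The market has *diversity* at most $\epsilon$ if $a(S)\le\epsilon\,a(S')$ coordinatewise for all $i$ and all $S,S'\in B_i$. The welfare maximization problem is

$$\text{maximize}\quad\sum_i\sum_{S\in B_i}b_i(S)x_i(S)\tag{3}$$

subject to

$$\sum_{S\in B_i}x_i(S)\le1\ \ \forall i,\qquad\sum_i\sum_{S\in B_i}a_k(S)x_i(S)\le\Lambda\ \ \forall k,\qquad x_i(S)\in\{0,1\}.$$

We write OPT for its optimum, LP for the optimum of its linear relaxation, and ALG for an algorithm's welfare. Our upper bounds are on LP/ALG and our lower bounds are on OPT/ALG, so each holds for both benchmarks.

**Definition** ([4]). *The record of a user consists of its identity and all its bids. A greedy algorithm is a deterministic algorithm that is told $t$, $\epsilon$, all $c_k$ and $R_k$, and a finite set of identities containing those of the bidders. In each round it chooses a total order on all possible records, depending arbitrarily on earlier rounds. It receives the first unprocessed record of the market in that order. It then irrevocably grants at most one of that user's bids, within the capacities.*

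The *regime $s$*, for $0\le s<\infty$, refers to any sequence of pairs $(t,\Lambda)$ in which $\Lambda\to\infty$ through integers and $(\ln t)/\Lambda\to s$. We say explicitly when $t\to\infty$ is also needed. The left side of (2) increases from $0$ to $\infty$ on $[1,\infty)$, so $\rho$ is well defined.

**Lemma 1.** *Suppose that in each step $\tau$ an algorithm has positive weights $w^\tau$ on the resources, summing to 1. Among the highest bids of the unserved users, it grants one that maximizes $b_i^{\max}/(w^\tau\cdot a)$. Let $a^\tau$ be the granted demand and $\sigma=\sum_\tau w^\tau\cdot a^\tau/\Lambda$. Then $\mathrm{ALG}\ge(1-e^{-\sigma/\epsilon})\,\mathrm{LP}$.*

*Proof:* Let $V_\tau$ be the welfare after step $\tau$, and $f$ the maximum ratio in that step. Every bid $S$ of an unserved user satisfies $b_i(S)\le b_i^{\max}\le\epsilon f\,w^\tau\cdot a(S)$. These bids thus contribute at most $\epsilon f\Lambda$ to LP. Users already served contribute at most $V_{\tau-1}$. Since $V_\tau-V_{\tau-1}=f\,w^\tau\cdot a^\tau$, we get

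$$\mathrm{LP}-V_\tau\le(\mathrm{LP}-V_{\tau-1})\left(1-\frac{w^\tau\cdot a^\tau}{\epsilon\Lambda}\right).$$

Iterate and use $0\le1-x\le e^{-x}$ for $x\in[0,1]$. □

## IV. A TIGHT ANALYSIS OF THE PRIMAL-DUAL ALGORITHM

### A. The Algorithm

Let $\beta=e\,t^{1/(\Lambda-1)}$. In our scaling, PD (Algorithm 1 of [1]) keeps prices $z_k$, initially 1, with sum $\Phi$. It runs while some user is unserved and $\Phi<te^{\Lambda-1}=\beta^{\Lambda-1}$. Each step is as in Lemma 1 with $w=z/\Phi$, ties being broken by identity. After granting demand $a$, it multiplies $z_k$ by $\beta^{u_k}$, where

$$u_k=a_k\,\frac{1-1/\Lambda}{1-R_k/c_k}\le a_k.$$

Equality holds when $c_k/R_k=\Lambda$. The output is feasible [1, Theorem 2], and PD is greedy in the sense of Sec. III.

### B. Approximation Ratio

**Theorem 1.** *For all $t\ge1$, $\Lambda>1$ and $\epsilon\ge1$, PD satisfies*

$$\frac{\mathrm{LP}}{\mathrm{ALG}}\le\psi(\epsilon\gamma)\le\psi(\alpha-1),\qquad\text{where}\quad\gamma=\frac{\beta-1}{t\,(e^{(\Lambda-1)/(t\Lambda)}-1)}.$$

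*Proof:* If every user is served then $\mathrm{ALG}=\mathrm{LP}$. Otherwise $\ln\Phi$ grows by at least $\Lambda-1$ in total. In one step it grows by

$$\ln\Big(1+\sum_kw_k(\beta^{u_k}-1)\Big)\le\sum_k\ln\big(1+w_k(\beta^{u_k}-1)\big)\le\sum_ku_k\ln\big(1+(\beta-1)w_k\big).$$

The last inequality holds because $u\mapsto\ln(1-w_k+w_k\beta^u)$ is convex and vanishes at 0.

Before the final step $z_k<\beta^{\Lambda-1}$, so $\sum_\tau u_k^\tau\le\Lambda$ for each $k$. We sum over the steps and apply Jensen's inequality with weights $u_k^\tau$, adding a term with $w=0$ to bring the total weight to $t\Lambda$. As $u_k^\tau\le a_k^\tau$, this gives

$$\Lambda-1\le t\Lambda\ln\big(1+(\beta-1)\sigma/t\big).$$

Hence $\sigma\ge1/\gamma$, and Lemma 1 yields the first bound. The second follows from $e^x-1\ge x$, since $\psi$ is increasing. □

For $\epsilon=1$ and large $\Lambda$, the first bound is below 2.01, 2.07 and 2.11 for $t=3,4,5$, the values regarded as typical in [1]. With many resources, the second bound is exact.

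**Theorem 2.** *Fix $\epsilon\ge1$. In the regime $s$ with $t\to\infty$, the worst-case ratio of PD is $\psi(\alpha-1)-o(1)$.*

The example that proves Theorem 2 is given in Appendix A.

## V. A THRESHOLD GREEDY ALGORITHM

### A. The Algorithm

We change PD in two ways. As in [3], the growth rate $\eta$ of the prices becomes a parameter. In addition, the run is divided into $J$ phases, and each phase admits lower bids than the one before. Put $H=\eta(\Lambda-1)-\ln t$, and assume $H>J\eta$.

**Algorithm TG** Threshold Greedy

1. Set $z_k=1$ for all $k$, and write $\Phi=\sum_kz_k$.
2. While some user is unserved and $\ln(\Phi/t)<H$, repeat lines 3–6.
3. Let the current phase be $j=1+\lfloor J\ln(\Phi/t)/H\rfloor$.
4. Call $S\in B_i$ *eligible* if $j=J$ or $b_i(S)\ge\epsilon^{-j/J}b_i^{\max}$.
5. Among the eligible bids of unserved users, grant one that maximizes $b_i(S)/(z\cdot a(S))$.
6. Multiply each $z_k$ by $e^{\eta a_k(S)}$.

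### B. Feasibility and Approximation Ratio

**Theorem 3.** *Let $\gamma'=\Lambda(e^\eta-1)/(H-J\eta)$. TG returns a feasible allocation with*

$$\mathrm{LP}/\mathrm{ALG}\le\gamma'J+\epsilon^{1/J}.\tag{4}$$

*If $\epsilon=1$, then also $\mathrm{LP}/\mathrm{ALG}\le\psi(\gamma')$. In the regime $s$ with $J$ fixed, $\eta$ can be chosen so that $\gamma'\to\rho$.*

*Proof:* Before each step $z_k<e^{\eta(\Lambda-1)}$. Every load is then below $\Lambda-1$, so the next bundle fits.

Let $w=z/\Phi$. A step with demand $a$ raises $\ln\Phi$ by an amount $\Delta$ satisfying

$$\Delta\le\eta\qquad\text{and}\qquad\Delta\le(e^\eta-1)\,w\cdot a.\tag{5}$$

If $\epsilon=1$, only highest bids are granted. Either all users are served, or (5) gives $\sigma\ge1/\gamma'$ and Lemma 1 applies.

We turn to (4). A user served in phase $j$ receives at least $\epsilon^{-j/J}b_i^{\max}$. For $j<J$ this is the eligibility rule. For $j=J$, the granted bid has a ratio at least that of the user's highest bid, and a cost $z\cdot a$ at least $1/\epsilon$ times as large.

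The *class* of a bid is the first phase whose rule makes it eligible. A bid of class $j$ has price at most $\epsilon^{-(j-1)/J}b_i^{\max}$. Call it *covered* if its user is served in one of the phases $1,\dots,j$. Its price is then at most $\epsilon^{1/J}$ times what that user receives. So in a fixed optimal LP solution, covered bids contribute at most $\epsilon^{1/J}\mathrm{ALG}$.

Let $Y_j$ be the contribution of the uncovered bids of class $j$, and suppose $Y_j>0$. These bids are available throughout phase $j$. The phase therefore runs to completion, and its increments $\Delta$ sum to at least $H/J-\eta$. In each of its steps the granted ratio $f=b_i(S)/(w\cdot a(S))$ satisfies $Y_j\le f\Lambda$. By (5), the step gains at least $Y_j\Delta/(\Lambda(e^\eta-1))$. Phase $j$ thus gains at least $Y_j/(\gamma'J)$. Summing over $j$ proves (4).

For $s>0$ take $\eta=\ln\rho$. Then $\gamma'\to(\rho-1)/(\ln\rho-s)=\rho$ by (2). For $s=0$ take $\eta=\sqrt{(1+\ln t)/\Lambda}$. Then $\gamma'\to1=\rho$. □

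## VI. LOWER BOUNDS FOR ALL GREEDY ALGORITHMS

### A. One Bid per User

**Theorem 4.** *In the regime $s$ with $t\to\infty$, the best ratio of a greedy algorithm on markets with one bid per user tends to $\psi(\rho)$. The lower bound holds with unit bidding prices, 0/1 demands and all capacities equal to $\Lambda$, even if the number of users is announced.*

The upper bound is Theorem 3. For the lower bound we need many partitions of one set, such that parts taken from different partitions cannot be packed efficiently.

**Lemma 2.** *For every $s\ge0$ and $\delta>0$ there is an integer $P\ge1$ with the following property. Fix any positive integer $C$. Sufficiently far along the regime $s$ with $t\to\infty$, there are a set $\Omega$ of size at most $t/C$, an indexed family of $C\Lambda$ surjections $\chi:\Omega\to[P]$, and a positive integer $D\le(1/\rho+\delta)P\Lambda$ such that: for any $D$ maps with distinct indices, and any choice of one part $\chi^{-1}(p)$ from each, some point of $\Omega$ lies in more than $\Lambda$ of the chosen parts.*

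Lemma 2 is proved in Appendix B. For $s=0$ the set $\Omega$ is a single point, and the maps can be ignored on a first reading.

*Proof of Theorem 4:* Fix $\delta>0$, the corresponding $P$, and an integer $L\ge2$. Define the constants

$$K=PL^2,\qquad M=PLK+1,\qquad N_j=K-j+PL+1\quad(j\in[K]).$$

Let $q$ be the largest multiple of $K$ with $(L+2)q\le\Lambda$, and put $U=PLq$. The adversary will present $K$ batches of $U$ users each.

*Resources and bundles.* Let $X_j=[N_j]\times[M]$, and write $\bar x$ for the first component of $x\in X_j$. Apply Lemma 2 with $C=2PK\prod_j|X_j|$. Since $K(U+1)\le C\Lambda$, we can name maps $\chi_{j,\mu}$ with distinct indices for $j\in[K]$ and $\mu\in[U+1]$. The resources are the tuples

$$(x,\omega)\in X_1\times\dots\times X_K\times\Omega,$$

together with enough dummy resources to make $t$ in all.

A *type* specifies, for each level $j\in[K]$, a label

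$$(\ell_j,h_j,\mu_j,p_j)\in X_j\times[N_j]\times[U+1]\times[P].$$

A user of this type bids 1 for one unit of each resource in $E_1\cup\dots\cup E_K$, where

$$E_j=\{(x,\omega):\ x_i=\ell_i\text{ for all }i<j,\ \ \bar x_j=h_j,\ \ \chi_{j,\mu_j}(\omega)=p_j\}.$$

One *extra user* bids 1 for one unit of every resource. Its only purpose is to make all $R_k$ equal to 1, so that the information given to the algorithm is fixed in advance. There are $KU+1$ identities, one of them reserved for the extra user, and all will be used.

*The adversary.* At first every label is allowed, and a label once forbidden stays forbidden. A type is allowed if all its labels are. In each round the candidates are the records with an unused ordinary identity and an allowed type, plus the extra user if it has not yet appeared. The adversary presents the candidate that the algorithm ranks first. For an ordinary user, it fixes an allowed type that produces this record. The extra user belongs to no batch, and comes last if it has not appeared earlier.

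Labels of level $j$ are unrestricted before batch $j$. Afterwards they obey three rules.

1. *During batch $j$*, counting only users of this batch, forbid a value of $\ell_j$ once it has been used $q/K$ times. Forbid a value of $h_j$ once it has been used $q$ times, and a value of $\mu_j$ once it has been used at all.
2. *At the end of batch $j$*, let $h_j^*$ be a most frequent value of $h_j$ among the accepted users of the batch (arbitrary if there are none). Choose an allowed value $\pi_j$ of $\ell_j$ with $\bar\pi_j=h_j^*$, and an allowed value $\mu_j^*$ of $\mu_j$. From now on require $\ell_j=\pi_j$, $\mu_j=\mu_j^*$ and $h_j\ne h_j^*$.
3. *After batch $j$*, forbid a pair $(h_j,p_j)$ once it has been used by $Lq$ users of later batches.

These rules can always be followed. Rule 1 forbids at most $PLK<M$ values of $\ell_j$, at most $PL<N_j$ values of $h_j$, and at most $U$ values of $\mu_j$. Hence a label remains during batch $j$, and $\pi_j$ and $\mu_j^*$ exist. After Rule 2, at least $(N_j-PL-1)P=(K-j)P$ pairs $(h_j,p_j)$ remain. Rule 3 lets them serve $(K-j)PLq=(K-j)U$ users, which is the number still to come in batches. Different levels are restricted independently, so an allowed type exists in every round.

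The market consists of the users presented. Because the candidate set only shrinks, each later user was a candidate in every earlier round. The run just described is therefore the algorithm's actual run on this market.

*The optimum.* From each batch $j$ discard the users with $h_j=h_j^*$. By Rule 1 there are at most $q$ of them. Discard the extra user as well. We claim that all other users fit.

Fix a resource $(x,\omega)$. Consider a remaining user of batch $i$ whose set $E_j$ contains it.

- If $j>i$, then $\ell_i=x_i$. By Rule 1, this holds for at most $q/K$ users of each batch $i$, and so for at most $q$ users in all.
- If $j\le i$, then $x$ agrees with $\pi=(\pi_1,\dots,\pi_K)$ before position $j$, and $\bar x_j=h_j\ne h_j^*=\bar\pi_j$. So $j$ is the first position where $x$ differs from $\pi$, and is determined by $x$. Batch $i=j$ has at most $q$ users with $h_j=\bar x_j$. Users of batches $i>j$ must have $(h_j,p_j)=(\bar x_j,\chi_{j,\mu_j^*}(\omega))$, so by Rule 3 they number at most $Lq$.

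The load is at most $(L+2)q\le\Lambda$. Thus

$$\mathrm{OPT}\ge K(U-q)=KU\big(1-1/(PL)\big).\tag{6}$$

*The algorithm.* Suppose it accepts $A_j\le U$ users of batch $j$. At least $A_j/N_j$ of them have $h_j=h_j^*$. Each of these occupies all resources in $\{\pi\}\times\chi_{j,\mu_j}^{-1}(p_j)$. By Rule 1, the indices $(j,\mu_j)$ of these users are distinct across the whole run. Feasibility and Lemma 2 give

$$\sum_jA_j/N_j<D.\tag{7}$$

Put $d=D/U$, $N=N_1=K(1+1/L)$ and $u=Ne^{-d}$. Then

$$A_j\le uA_j/N_j+U\max\{0,\,1-u/N_j\}.$$

The $N_j$ are distinct integers in $[1,N]$, so

$$\sum_j\max\{0,\,1-u/N_j\}\le1+\int_u^N(1-u/y)\,dy=1+N-u-ud.$$

Combining these bounds with (7), and counting the extra user,

$$\mathrm{ALG}\le U\big(N(1-e^{-d})+1\big)+1.\tag{8}$$

Along the regime, $U\to\infty$ and $\limsup d\le(1/\rho+\delta)(1+2/L)$. By (6) and (8), uniformly over greedy algorithms,

$$\limsup\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac{(1+1/L)\left(1-e^{-(1/\rho+\delta)(1+2/L)}\right)+1/K}{1-1/(PL)}.$$

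As $L\to\infty$ and then $\delta\to0$, the right side tends to $1-e^{-1/\rho}=1/\psi(\rho)$. □

For $s=0$ the proof needs only $t\ge C$. Any ratio below $e/(e-1)$ is thus ruled out by a fixed number of resources, for all sufficiently large capacities.

### B. Diverse Bids

**Theorem 5.** *For every $t\ge1$ and integer $\Lambda\ge2$, every greedy algorithm has ratio at least $(1-o(1))\ln\epsilon/\ln\ln\epsilon$ on markets of diversity at most $\epsilon$. In the regime $s=0$, TG with suitable parameters has limiting ratio at most $(1+o(1))\ln\epsilon/\ln\ln\epsilon$. Both $o(1)$ terms depend only on $\epsilon$ and vanish as $\epsilon\to\infty$.*

Unlike Theorem 4, this lower bound uses the fact that the algorithm is not told how many of the identities actually bid.

*Proof:* Put $\lambda=\ln\epsilon$. For the upper bound, take $J=\lceil\lambda/(\ln\lambda-2\ln\ln\lambda)\rceil$ in (4). Then $\epsilon^{1/J}\le\lambda/\ln^2\lambda=o(J)$, and $\gamma'\to1$ along the regime.

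For the lower bound, let $K=\lceil\ln\lambda\rceil$, $Q=\lceil\lambda\rceil$ and $J=1+\lfloor\lambda/\ln(KQ)\rfloor$. All users submit the same $J$ bids. Bid $j$, for $0\le j<J$, offers $Q^{-j}$ for $(KQ)^{-j}$ units of every resource. The diversity is $(KQ)^{J-1}\le\epsilon$.

Let $n_j=\Lambda(KQ)^j$. Announce $n_{J-1}$ identities, and run the algorithm on the market in which all of them bid. Let $y_i\Lambda$ be the capacity it spends on bids of index $i$, so that $\sum_iy_i\le1$.

Now consider the market formed by the first $n_j$ users processed in that run. The algorithm treats these users exactly as before. Granting bid $j$ to all of them is feasible, so $\mathrm{OPT}\ge\Lambda K^j$. The algorithm gains at most $y_i\Lambda K^i$ from bids of index $i\le j$, and at most $n_jQ^{-j-1}$ from all other bids. On this market,

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\sum_{i\le j}y_iK^{i-j}+\frac1Q.$$

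The average of the right side over $j$ is at most

$$\frac{K}{(K-1)J}+\frac1Q=(1+o(1))\frac{\ln\lambda}{\lambda}.$$

Some $j$ attains at most the average. □

### C. How Small Can the Auction's Scaling Factor Be?

The decomposition of Lavi and Swamy [11], as used in [1, Sec. V], needs an algorithm that returns welfare at least $\mathrm{LP}/\alpha'$ for every nonnegative vector of bidding prices. From it one obtains an auction that is truthful in expectation, with scaling factor $\alpha'$. The factor must not depend on the users' reports, which is the case when the bundles are public and only the prices are private.

Theorems 1 and 3 supply such guarantees, after bids of price zero are deleted. Theorems 2, 4 and 5 limit them. In particular, PD cannot certify the factor 2 tried in [1, Sec. VI-D] for all markets, even with one bid per user and abundant capacity. In that setting TG certifies any factor above $e/(e-1)$. With many resources, no greedy algorithm certifies a constant factor below $e/(e-1)$.

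## VII. CONCLUSION

In large markets with many resources and one bid per user, the ratio 2.72 of [1] becomes 2.27 under exact analysis, and 1.58 under the best greedy rule. We found both limits for every finite value of $\lim(\ln t)/\Lambda$. For abundant capacity and an unknown number of bidders, the optimal greedy dependence on bid diversity is asymptotic to $\ln\epsilon/\ln\ln\epsilon$. We have not determined the exact ratios for a fixed small number of resources, or the best greedy ratio for a fixed $\epsilon>1$.

## APPENDIX A
## PROOF OF THEOREM 2

*Proof:* Theorem 1 gives the upper bound. For the lower bound, fix $K\ge2$ and form disjoint groups $G_1,\dots,G_K$ of $g=\lfloor t/K\rfloor$ resources each. Any remaining resources are unrequested. Define

$$T=\left\lceil\frac{\Lambda+\ln(2K)+K\ln\Lambda}{K\ln\beta}\right\rceil,\quad\nu=\sum_{i=0}^{g-1}\frac1{g+(\beta-1)i},\quad r=1+\frac{T\nu}{\epsilon\Lambda-T},\quad F_j=r^{1-j}.$$

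Since $\beta\ge e$, we have $T<\Lambda$ for large $\Lambda$. Hence $1=F_1>\dots>F_K$.

*The market.* The *main users* form $K+1$ stages.

- Stage $j\le K$ consists of $T$ rounds of $g$ users. User $i\in\{0,\dots,g-1\}$ of a round bids $v=F_j/(g+(\beta-1)i)$. It demands one unit of resource $i$ of $G_j$, and $v/F_h$ units of every resource of $G_h$ for each $h<j$.
- Stage $K+1$ consists of $\lceil\epsilon\Lambda\rceil$ users. Each bids $v=F_K(\epsilon\Lambda-T)/\lceil\epsilon\Lambda\rceil$, and demands $v/F_h$ units of every resource of $G_h$ for each $h\le K$.

Identities follow the order of stage, round and index. Each group also has $\Lambda$ *fillers*, each bidding $1/\Lambda$ for one unit of every resource in the group. If $\epsilon>1$, every main user has a second bid, with the demand divided by $\epsilon$ and the price multiplied by $1-1/\Lambda$. PD ignores second bids.

All demands are at most 1, and $R_k=1$ in every group. PD therefore keeps $z_k=\beta^{\text{load of }k}$.

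Let $W_j$ be the total price of the first bids in stages $j,\dots,K+1$. Stage $j\le K$ contributes $T\nu F_j$. Backward induction gives

$$W_{j+1}=F_j(\epsilon\Lambda-T),\qquad W_j=rW_{j+1}\qquad(j\le K).$$

Grant all main users their second bids, or their only bids if $\epsilon=1$. The load on a resource of $G_j$ is then $(T+W_{j+1}/F_j)/\epsilon=\Lambda$. Hence $\mathrm{OPT}\ge(1-1/\Lambda)W_1$.

*PD serves the main users in order.* PD minimizes the quotient of cost $z\cdot a$ by bidding price. Put $Z_h=\sum_{k\in G_h}z_k$. Suppose the order has been respected so far, and the next main user has index $i$ in stage $j\le K$.

Only fillers and users of stage $j$ have loaded $G_j$. So for some $y>0$, the first $i$ resources of $G_j$ have price $\beta y$ and the others have price $y$. Thus $Z_j=y(g+(\beta-1)i)$, and the next user's quotient is

$$\sum_{h\le j}Z_h/F_h.\tag{9}$$

The quotient of a user in a later stage contains all these terms. A user of stage $j$ with index $i'$ has the same terms for $h<j$. Its last term is $y(g+(\beta-1)i')/F_j$ if $i'\ge i$, and at least $\beta yg/F_j$ if $i'<i$. Both are at least $Z_j/F_j$. So if PD takes another step, it serves either the next main user or a filler.

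The tie-breaking rule is inessential. Lowering the bidding prices by tiny relative amounts that increase along the order makes these preferences strict, and preserves the argument below.

*PD stops before stage $K+1$.* Suppose it serves a user of that stage. Until then $\Phi<\beta^{\Lambda-1}$, so every group has an unserved filler.

Consider the moment when the first user of stage $j+1\le K$ is chosen. By (9), its quotient is at least $Z_j/F_j\ge Z_j$. It is also at most $\Lambda Z_{j+1}$, the quotient of a filler of $G_{j+1}$. Hence $Z_{j+1}\ge Z_j/\Lambda$ at that moment.

Each stage $j\le K$ multiplies $Z_j$ by at least $\beta^T$. After stage $K$, therefore,

$$\Phi\ge g\,\beta^{KT}\Lambda^{-(K-1)}\ge2Kg\,e^\Lambda>te^{\Lambda-1}.$$

PD would have stopped, which is a contradiction.

*The ratio.* The fillers are worth $K$ in total, so $\mathrm{ALG}\le W_1(1-r^{-K})+K$. Also $W_1\ge\epsilon\Lambda-T\to\infty$. Along the regime, $\beta\to\beta_0=e^{1+s}$ and $g\to\infty$. Hence $T/\Lambda\to1/(K\ln\beta_0)$, and the Riemann sum $\nu$ tends to $(\ln\beta_0)/(\beta_0-1)$. This gives

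$$r\to1+\frac1{(\beta_0-1)(\epsilon K-1/\ln\beta_0)}.$$

As $K\to\infty$, the $K$-th power of this limit tends to $\exp\big(1/(\epsilon(\beta_0-1))\big)$. Since $\alpha-1\to\epsilon(\beta_0-1)$, the theorem follows. □

## APPENDIX B
## PROOF OF LEMMA 2

*Proof:* If $s=0$, then $\rho=1$. Take $P=1$, a single point for $\Omega$, and $D=\Lambda+1$.

If $s>0$, choose $r\in(1,\rho)$ with $1/r<1/\rho+\delta$. For an integer $P>r$, put

$$I_P=\ln r+\left(\frac Pr-1\right)\ln\frac{P-r}{P-1}.$$

As $P\to\infty$, $I_P$ tends to $\ln r-1+1/r$, which is less than $s$ by (2). Fix $P$ with $I_P<s$. Let $D=\lceil P\Lambda/r\rceil$ and $|\Omega|=\lfloor t/C\rfloor=e^{(s+o(1))\Lambda}$. Choose all values of all maps independently and uniformly from $[P]$.

Fix $D$ distinct indices and a value $p$ for each. By Stirling's formula, a given point lies in exactly $\Lambda+1$ of the corresponding parts with probability

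$$\binom D{\Lambda+1}P^{-\Lambda-1}(1-1/P)^{D-\Lambda-1}=e^{-(I_P+o(1))\Lambda}.$$

The points are independent, so the probability that no point does so is at most $\exp(-e^{(s-I_P-o(1))\Lambda})$. There are at most $(P+1)^{C\Lambda}$ choices of indices and values, and the union bound over them tends to 0.

The probability that some map is not surjective is at most $C\Lambda P(1-1/P)^{|\Omega|}$, which also tends to 0. The required family therefore exists for all large $\Lambda$. □
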